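\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Error Analysis of Decentralized\\ Metropolis-Adjusted Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents on a network can carry out Bayesian inference without pooling their data. Kungurtsev, Cobb, Javidi and Jalaian proposed a constant step-size, Metropolis-adjusted method for this task. Their main result bounds its distance from a centralized chain by two terms: a consensus error whose mean square is of order $\epsilon^2$ at all times, and an accumulating error of order $\epsilon^3$. We give a short proof of this result, with no convexity, ergodicity or small step-size assumption. The acceptance test bounds every accepted move, which separates the three consensus errors. Rejections are rare, so all the chains involved are small perturbations of one Langevin recursion. The original argument passes through three estimates. We recover two of them. The remaining one is false as stated, and the main result does not need it; we give a counterexample and prove a replacement of optimal order in $\epsilon$.
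\end{abstract}

\section{Introduction}\label{s:intro}

Bayesian learning describes a parameter $x\in\R^d$ by its posterior distribution, which usually has to be explored by Markov chain Monte Carlo. Suppose that the data are divided among $m$ agents, that agent $i$ holds $\mathcal D_i$, and that the prior is $\pi_0$. The posterior is then
\[
\pi(x)\propto e^{-U(x)},\qquad U=\frac1m\sum_{i=1}^m U_i,\qquad
U_i(x)=-m\log p(\mathcal D_i\mid x)-\log\pi_0(x).
\]
Langevin methods and Hamiltonian Monte Carlo (HMC) propose moves using $\nabla U$ and correct them by a Metropolis test using $U$ \cite{RT,DMS}. No single agent can evaluate either quantity.

Most decentralized samplers therefore omit the test. G\"urb\"uzbalaban et al.\ \cite{GGHZ} treat strongly convex potentials, and Parayil et al.\ \cite{PBGG} work under a log-Sobolev inequality. Later work covers gradient tracking on time-varying networks \cite{DIG} and constrained domains \cite{IZ}. Kungurtsev, Cobb, Javidi and Jalaian \cite{KCJJ} keep the test. Their algorithm combines gradient tracking \cite{NEXT}, a growing number of mixing rounds \cite{BBKW}, and a second-order surrogate for the acceptance ratio. Their main result is a bound on the expected distance between this algorithm and a centralized HMC recursion. It is assembled from their Theorems 3.1--3.3, which we recall as (K1)--(K3) in Section~\ref{s:conv}.\footnote{All references to \cite{KCJJ} are to the arXiv version of July 2021. We have not compared it with the text of the 2023 journal version. We know of no analysis of this algorithm by other authors.}

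The argument in \cite{KCJJ} uses a joint recursion for three consensus errors and two case analyses of conflicting accept/reject decisions. It ends with a two-step $3\times3$ matrix recursion involving both first and second moments. In this paper we replace these by two observations.

First, the surrogate test rejects a proposal when the tracked gradient is too large. Accepted moves are therefore of size $O(\epsilon)$ wherever the agents are. The three consensus errors can then be estimated one after another, by a single scalar lemma.

Second, each chain rejects with probability $O(\epsilon^2)$ at a given iteration, and a rejection omits a move of size $O(\epsilon)$. Each chain thus follows the same unadjusted Langevin recursion up to a remainder of expected size $O(\epsilon^3)$. One scalar Gronwall inequality compares any two of them, and their decisions never have to be compared.

This proves the main result of \cite{KCJJ}, together with (K2) and (K3). We do not prove (K1), because it fails already for a Gaussian potential: its order $\epsilon^5$ has to be replaced by $\epsilon^4$. This does not weaken the main result.

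Several ingredients are borrowed. The algorithm, the reference chains and their coupling come from \cite{KCJJ}. Deducing consensus from bounded moves is standard in distributed optimization \cite{NO}. Treating rejections as rare local errors of an unadjusted scheme is an idea of Bou-Rabee and Vanden-Eijnden \cite{BV}, who also exploit the stabilizing effect of a Metropolis step. What we add is the bound on accepted moves for this test, and the short analysis that it allows.

\subsection{Background and Preliminaries}

The agents communicate through a symmetric, doubly stochastic $m\times m$ matrix $W$.

\begin{assumption}\label{as:W}
The eigenvalues of $W$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m\ge0$. We put $\beta=\lambda_2$.
\end{assumption}

In \cite{KCJJ} this ordering is written for $I-W$ but used for $W$. On either reading the spectrum of $W$ lies in $[0,1]$.

A \emph{stack} $y$ is an array with one row $y_i$ for each agent. Its average is $\bar y=Jy$, where $J=\frac1m\mathbf 1\mathbf 1^T$. We write $|\cdot|$ for the Euclidean norm of a row, $\|y\|^2=\sum_i|y_i|^2$, and $\|y\|_q=(\E\|y\|^q)^{1/q}$ for $1\le q<\infty$. Hessians and covariance matrices carry the operator norm. Time is a superscript, but $W^t,\beta^t,\lambda^t,\rho^t$ and $\tilde C^{t}$ are powers, with $0^0=1$.

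\section{Decentralized Metropolis-Adjusted Hamiltonian Monte Carlo}\label{s:alg}

We recall the method of \cite{KCJJ}. At iteration $t\ge0$, agent $i$ holds $\omega_i^t\in\R^d$. It draws a momentum $p_i^t\sim\mathcal N(0,M)$, where $M$ is positive definite, and a standard exponential variable $e_i^t=-\log u_i^t$, where $u_i^t$ is uniform on $(0,1)$. The stacks $p^0,e^0,p^1,e^1,\dots$ are independent. Within one stack the draws may be independent or shared. The starting point $\omega^0$ is deterministic.

\subsection{Gradient Tracking}

The local gradients and curvatures at a stack $\omega$ are
\[
G(\omega)_i=-\nabla U_i(\omega_i),\qquad H^t(\omega)_i=(p_i^t)^T\nabla^2U_i(\omega_i)\,p_i^t .
\]
Write $G^t=G(\omega^t)$ and $H^t=H^t(\omega^t)$. Their network averages are tracked by
\begin{equation}\label{eq:track}
g^{t+1}=W^t(g^t+G^t-G^{t-1}),\qquad
\aleph^{t+1}=W^t(\aleph^t+H^t-H^{t-1}).
\end{equation}
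We set $g^0=G^{-1}=0$ and $\aleph^0=H^{-1}=0$, so that each tracker starts from its local value, as usual. Multiplying by $J$ and telescoping gives
\begin{equation}\label{eq:mean}
\bar g^{t+1}=JG(\omega^t),\qquad \bar\aleph^{t+1}=JH^t(\omega^t).
\end{equation}
Tracking produces averages, which is why we normalized $U$ as the average of the $U_i$.

\subsection{Taylor Approximated Metropolis Adjustment}

Given a gradient $g^{t+1}$ and an energy difference $\Delta^t$, the proposed and the accepted velocities are
\begin{equation}\label{eq:accept}
v^t=p^t+\epsilon g^{t+1},\qquad \xi_i^t=v_i^t\,\mathbf 1\{\Delta_i^t\le e_i^t\}.
\end{equation}
Algorithm 1 of \cite{KCJJ} uses the surrogate
\begin{equation}\label{eq:surrogate}
\Delta_i^t=\frac{\epsilon^2}{2}\left(\aleph_i^{t+1}+|g_i^{t+1}|^2\right).
\end{equation}

\subsection{The Algorithm}

One iteration consists of \eqref{eq:track}, the test \eqref{eq:accept}--\eqref{eq:surrogate}, and the mixing step
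\begin{equation}\label{eq:alg}
\omega^{t+1}=W^t(\omega^t+\epsilon\xi^t).
\end{equation}
In particular, $\bar\omega^{t+1}=\bar\omega^t+\epsilon J\xi^t$.

\section{Convergence Analysis}\label{s:conv}

As in \cite{KCJJ}, we use two centralized chains driven by the same $p^t$ and $e^t$ as the algorithm. Each is a stack with equal rows, of the form
\begin{equation}\label{eq:central}
x^0=\bar\omega^0,\qquad g^{t+1}=JG(x^t),\qquad x^{t+1}=x^t+\epsilon J\xi^t,
\end{equation}
with its own $v^t$ and $\xi^t$ given by \eqref{eq:accept}. Here $g_i^{t+1}=-\nabla U(x_i^t)$. The two chains differ only in their tests.

\emph{Approximate HMC}, denoted $\tilde\omega$, applies \eqref{eq:surrogate} to $\tilde g^{t+1}=JG(\tilde\omega^t)$ and $\tilde\aleph^{t+1}=JH^t(\tilde\omega^t)$; we put $\tilde g^0=0$ and $\tilde\aleph^0=0$. \emph{Centralized HMC}, denoted $\hat\omega$, uses the exact change of the Hamiltonian. Dropping time indices, this is
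\begin{align}
\Delta_i&=U(x_i+\epsilon v_i)+\tfrac12|v_i|^2-U(x_i)-\tfrac12|p_i|^2\notag\\
&=\bigl[U(x_i+\epsilon v_i)-U(x_i)-\epsilon\nabla U(x_i)\cdot v_i\bigr]-\tfrac12\epsilon^2|g_i|^2,\label{eq:exact}
\end{align}
where the second line follows from $p_i=v_i-\epsilon g_i$.

We make the smoothness assumption of \cite{KCJJ}, stated for the local potentials, to which the proofs there apply it.

\begin{assumption}\label{as:U}
Each $U_i$ is twice differentiable, $\|\nabla^2U_i\|\le L_2$ everywhere, and $\nabla^2U_i$ is $L_3$-Lipschitz.
\end{assumption}

The three estimates of \cite{KCJJ} are as follows. The first, in which $\mathcal U$ is a finite constant and $\gamma=\frac43L_3\E\|p^0\|^3$, is
\begin{equation}\tag{K1}
\E\|\tilde\omega^{t+1}-\hat\omega^{t+1}\|^2\le
\gamma\epsilon^5\bigl(\E\|p^t\|^2+\epsilon^2\mathcal U\bigr)\sum_{s=0}^t\bigl[1+(1+L_2^2\epsilon^4)\gamma\epsilon^3\bigr]^s .
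\end{equation}
The second is the consensus bound, for $q=1,2$:
\begin{equation}\tag{K2}
\E\|\omega^t-\bar\omega^t\|^q+\E\|g^t-\bar g^t\|^q+\E\|\aleph^t-\bar\aleph^t\|^q
\le\frac{\epsilon^q\hat C\|M\|^q}{1-\beta^q}.
\end{equation}
The third is
\begin{equation}\tag{K3}
\E\|\tilde\omega^t-\bar\omega^t\|+\E\|\tilde g^t-\bar g^t\|+\E\|\tilde\aleph^t-\bar\aleph^t\|\le\epsilon^3\tilde C^{2t}B.
\end{equation}
There $\hat C$ may depend on $L_2,L_3,\epsilon$; the base $\tilde C>1$ on $L_2,\epsilon$; and $B$ on $L_2,\epsilon,\beta,\|M\|$. Dependence on the dimensions and on the starting point is not displayed in \cite{KCJJ}.

We specify that dependence. Fix any $\epsilon_0>0$, let $0<\epsilon\le\epsilon_0$, and choose $D$ with
\[
\|G(\omega^0)\|\le D,\qquad \|\omega^0-\bar\omega^0\|\le\epsilon D .
\]
Such a $D$ exists for every $\omega^0$, and it can be taken independent of $\epsilon$ when the agents start from a common point. Put
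\[
\mu=\max\{1,\|M\|\},\qquad \rho=1+\epsilon+\epsilon^2L_2 .
\]
From now on $C$ denotes a constant, varying from line to line, that depends only on $q,m,d,L_2,D$ and $\epsilon_0$. It does not depend on $t,\epsilon,\beta,M$ or $L_3$. Assumptions~\ref{as:W} and~\ref{as:U} are in force throughout, and the proofs are in Appendix~\ref{s:proofs}.

We begin with the consensus error, which decays geometrically.

\begin{theorem}\label{th:consensus}
For all $q\ge1$ and $t\ge0$,
\[
\epsilon^{-1}\|\omega^{t+1}-\bar\omega^{t+1}\|_q+\|g^{t+1}-\bar g^{t+1}\|_q+\|\aleph^{t+1}-\bar\aleph^{t+1}\|_q
\le\frac{C\mu\beta^t}{\sqrt{1-\beta}} .
\]
At time $0$ the corresponding sum is at most $D$.
\end{theorem}

A single estimate then compares the averaged, approximate and centralized chains.

\begin{theorem}\label{th:couple}
Let $x$ and $y$ be any two of $\bar\omega,\tilde\omega,\hat\omega$. For all $q\ge1$ and $t\ge0$,
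\[
\|x^t-y^t\|_q\le\frac{C\,t\,(\epsilon\mu\rho^t)^{1+2/q}}{\sqrt{1-\beta}} .
\]
\end{theorem}

For fixed $t$, the expected distance is thus $O(\epsilon^3)$ and the mean-square distance is $O(\epsilon^4)$. The main result follows.

\begin{theorem}\label{th:main}
Let $\tilde C=\sqrt{2\rho^3}$. For all $t\ge0$,
\begin{align}
\E\|\omega^t-\hat\omega^t\|&\le\frac{C}{\sqrt{1-\beta}}\left(\epsilon\mu+\epsilon^3\mu^3\tilde C^{2t}\right),\label{eq:main1}\\
\E\|\omega^t-\hat\omega^t\|^2&\le\frac{C}{1-\beta^2}\left(\epsilon^2\mu^2+\epsilon^4\mu^4\tilde C^{4t}\right).\label{eq:main2}
\end{align}
Moreover, {\rm(K2)} holds with $\hat C=C\epsilon^{-2}(\mu/\|M\|)^2$, and {\rm(K3)} holds with either of
\[
B=\frac{C\mu^4}{\epsilon^3\sqrt{1-\beta}},\qquad B=\frac{C(1+L_3)\mu^4}{\epsilon^2\sqrt{1-\beta}} .
\]
\end{theorem}

The triangle inequality applied to (K1)--(K3) would give a bound of the form \eqref{eq:main1}, with constants depending on $\epsilon$ and with an extra term of order $\epsilon^{5/2}$ from (K1). In \eqref{eq:main1} that term is absent and $C$ is uniform in $\epsilon$. The negative powers of $\epsilon$ in $\hat C$ and $B$ come only from the trackers. The statements in \cite{KCJJ} permit them, and Section~\ref{s:ex2} shows that they cannot be avoided. The factor $\mu/\|M\|$ equals $1$ when $\|M\|\ge1$, in particular for the identity mass matrix, for which \cite{KCJJ} derives the test.

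Finally we return to (K1). Its proof in \cite{KCJJ} takes \eqref{eq:surrogate} to agree with \eqref{eq:exact} up to a cubic remainder, but the term $|g_i|^2$ has opposite signs in the two formulas. The second-order expansion of \eqref{eq:exact} is
\begin{equation}\label{eq:taylor}
\Delta_i=\frac{\epsilon^2}{2}\left(v_i^T\nabla^2U(x_i)v_i-|g_i|^2\right).
\end{equation}
With this test the order $L_3\epsilon^5$ does hold, although our bound grows faster in $t$ than (K1). The result is not used elsewhere.

\begin{proposition}\label{pr:taylor}
Let $\check\omega$ be the chain \eqref{eq:central} with the test \eqref{eq:taylor}. Then
\[
\E\|\check\omega^t-\hat\omega^t\|^2\le CL_3(\epsilon\mu t\rho^t)^5 .
\]
\end{proposition}

\section{Examples}\label{s:ex}

Two examples show that the orders in $\epsilon$ are sharp. In both, $d=1$, the agents draw independently, and $c$ denotes a positive constant independent of $\epsilon$.

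\subsection{A Gaussian Counterexample to (K1)}

Let $M=1$, and let $U_i(x)=x^2/2$ and $\omega_i^0=1$ for all $i$. Take $\epsilon\le1$. In the first iteration every chain proposes $v_i=p_i^0-\epsilon$. The exact test has $\Delta_i=\epsilon^2(v_i^2-1)/2$, while the surrogate has $\Delta_i\ge\epsilon^2/2$.

Consider the event that all $v_i$ lie in $[\frac12,1]$ and $e_1^0<\epsilon^2/2$. It has probability at least $c\epsilon^2$. On this event the exact test accepts every proposal, and the surrogate rejects at least that of agent $1$. As all $v_i$ are positive, each row of $\hat\omega^1-\tilde\omega^1$ is at least $\epsilon/(2m)$. Hence
\[
\E\|\tilde\omega^1-\hat\omega^1\|^q\ge c\,\epsilon^{q+2},
\]
and the same holds with $\bar\omega^1$ in place of $\tilde\omega^1$.

Here $L_3=0$, so the right side of (K1) is zero and (K1) is false. No other bound of order $\epsilon^5$ can hold either. The exponent $1+2/q$ in Theorem~\ref{th:couple} is optimal for every $q$.

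\subsection{Two Heterogeneous Agents}\label{s:ex2}

Let $m=2$, $\omega^0=0$, $U_1(x)=\frac32x^2+bx$ and $U_2(x)=\frac12x^2-bx$. Then $g^1=(-b,b)$, so $\|g^1-\bar g^1\|^2=2b^2$ for every $\epsilon$ and $M$. Thus (K2) forces
\[
\hat C\ge\frac{2b^2(1-\beta^2)}{\epsilon^2\|M\|^2}.
\]
So $\hat C$ must depend on the initial gradients, and it must grow as in Theorem~\ref{th:main} when $\epsilon$ or $M$ tends to zero.

Now fix $M$ and let $\epsilon\to0$. With probability tending to one, all first proposals are accepted. In that case $\omega^1=\epsilon(p_1^0-\epsilon b,\;p_2^0+\epsilon b)$ and $\tilde\omega^1=\bar\omega^1$, and \eqref{eq:mean} gives $\bar g_i^2-\tilde g_i^2=(\omega_2^1-\omega_1^1)/2$. Both $\E\|\omega^1-\bar\omega^1\|$ and $\E\|\bar g^2-\tilde g^2\|$ are therefore at least $c\epsilon$ for small $\epsilon$. The first fact shows that the term of order $\epsilon$ in \eqref{eq:main1} is needed. The second shows that (K3) forces $B\ge c\epsilon^{-2}$ whenever $\tilde C$ stays bounded.

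\section{Perspectives and Conclusion}

The error bound of \cite{KCJJ} follows from two properties of the test: accepted moves are short, and rejections are rare. The accuracy of the Taylor approximation plays no part, which is why the bound survives the failure of (K1).

Like the estimates of \cite{KCJJ}, ours compare the algorithm with $\hat\omega$. We do not claim that $\hat\omega$ preserves $\pi$. Indeed, for $M=I$ and independent momenta, recursion \eqref{eq:ula} below without its remainder is the Euler scheme for $dX=-\nabla U(X)\,dt+m^{-1/2}d\mathcal B$, with $\mathcal B$ a Brownian motion. The invariant density of this diffusion is proportional to $e^{-2mU}$. A natural next question is whether a suitably rescaled algorithm admits an equally short bound on its distance to $\pi$, uniformly in time.

\appendix

\section{Proofs of Theoretical Results}\label{s:proofs}

\subsection{Consensus between Decentralized and Averaged HMC}

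\begin{lemma}\label{le:mix}
Fix $t\ge0$, and let $z^0,\dots,z^t$ be random stacks with $\|z^s\|_q\le K$.
\begin{enumerate}
\item[(a)] If $y^0=z^{-1}=0$ and $y^{s+1}=W^s(y^s+z^s-z^{s-1})$ for $0\le s\le t$, then
\[
\|y^{t+1}\|_q\le2mK,\qquad \|y^{t+1}-\bar y^{t+1}\|_q\le2mK\beta^t .
\]
\item[(b)] If $\|y^0\|_q\le K$ and $y^{s+1}=W^s(y^s+z^s)$ for $0\le s\le t$, then
\[
\|y^{t+1}-y^t\|_q\le3mK,\qquad \|y^{t+1}-\bar y^{t+1}\|_q\le\frac{5mK\beta^t}{\sqrt{1-\beta}} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Split each stack into its $m$ components along an orthonormal eigenbasis of $W$. No component is longer than the stack, and $y-\bar y$ is the sum of the components with eigenvalue $\lambda\le\beta$. It therefore suffices to prove the bounds for one component, with $W$ replaced by $\lambda\in[0,1]$ and without the factor $m$.

(a) The difference $w^s=y^s-z^{s-1}$ satisfies $w^0=0$ and $w^{s+1}=\lambda^sw^s-(1-\lambda^s)z^s$. By induction $\|w^s\|_q\le K$. Hence $\|y^{t+1}\|_q=\lambda^t\|w^t+z^t\|_q\le2K\lambda^t$.

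(b) Unroll the recursion for $y^t$. The coefficient of $y^0$ is at most $1$. For $0\le j<t$, the coefficient of $z^{t-1-j}$ is $\lambda$ raised to the power
\[
(t-1)+\dots+(t-1-j)\ \ge\ (j+1)(t-1)/2\ \ge\ jt/2 .
\]
So $\|y^t\|_q\le K(1+S)$, where $S=\sum_{0\le j<t}\lambda^{jt/2}$. Summing the geometric series gives $(1-\lambda^t)S\le1+\lambda^{t/2}\le2$. Therefore
\[
\|y^{t+1}-y^t\|_q=\|\lambda^tz^t-(1-\lambda^t)y^t\|_q\le K\bigl(1+(1-\lambda^t)S\bigr)\le3K .
\]
If $\lambda\le\beta$, then $\lambda^{jt/2}\le e^{-(1-\beta)j^2/2}$ for $j<t$, and so
\[
S\le1+\int_0^\infty e^{-(1-\beta)s^2/2}\,ds\le\frac{3}{\sqrt{1-\beta}} .
\]
Thus $\|y^{t+1}\|_q\le\beta^tK(2+S)\le5K\beta^t/\sqrt{1-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:consensus}]
The claim at time $0$ holds by the choice of $D$. We treat $\aleph$, $\omega$ and $g$ in this order.

\emph{Curvatures.} Wherever the agents are, $|H_i^t|\le L_2|p_i^t|^2$, so $\|H^t\|_q\le C\mu$. Lemma~\ref{le:mix}(a) gives the bound on $\aleph^{t+1}-\bar\aleph^{t+1}$, and also $\|\aleph^{t+1}\|_q\le C\mu$.

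\emph{Parameters.} If agent $i$ accepts, then \eqref{eq:surrogate} gives $\epsilon^2|g_i^{t+1}|^2\le2e_i^t+\epsilon^2|\aleph_i^{t+1}|$. If it rejects, then $\xi_i^t=0$. In both cases
\[
|\xi_i^t|\le|p_i^t|+\sqrt{2e_i^t+\epsilon^2|\aleph_i^{t+1}|},
\]
so $\|\xi^t\|_q\le C\mu$. Apply Lemma~\ref{le:mix}(b) to \eqref{eq:alg}, with $y^s=(\omega^s-\bar\omega^0)/\epsilon$ and $z^s=\xi^s$. This gives the bound on $\omega^{t+1}-\bar\omega^{t+1}$, and also $\|\omega^{t+1}-\omega^t\|_q\le C\epsilon\mu$.

\emph{Gradients.} Since $G$ is $L_2$-Lipschitz, $\|G^s-G^{s-1}\|_q\le C\epsilon\mu$ for $s\ge1$. Also $\|G^0-G^{-1}\|\le D$. Lemma~\ref{le:mix}(b) with $z^s=G^s-G^{s-1}$ gives the bound on $g^{t+1}-\bar g^{t+1}$.
\end{proof}

\subsection{Coupling Averaged, Approximate and Centralized HMC}

\begin{proof}[Proof of Theorem~\ref{th:couple}]
Let $x$ be one of the three chains, and let $g,v,\xi,\Delta$ be its own variables; for $x=\bar\omega$ these are the variables of the algorithm. In each case $x^{t+1}=x^t+\epsilon J\xi^t$, which we write as
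\begin{equation}\label{eq:ula}
\begin{aligned}
x^{t+1}&=x^t+\epsilon Jp^t+\epsilon^2JG(x^t)+r^t,\\
r^t&=\epsilon^2J\bigl(g^{t+1}-G(x^t)\bigr)-\epsilon J(v^t-\xi^t).
\end{aligned}
\end{equation}

\emph{Moments.} We first check that, for every $q\ge1$,
\begin{equation}\label{eq:moments}
\|g^{t+1}\|_q\le C\mu\rho^t,\qquad\text{and hence}\qquad\|v^t\|_q\le C\mu\rho^t .
\end{equation}
For the algorithm, the last step of the preceding proof gives $\|G^s\|_q\le C\mu(1+\epsilon t)\le C\mu\rho^t$ for $s\le t$, and Lemma~\ref{le:mix}(a) applies. For a chain \eqref{eq:central} with any test, $\|x^{t+1}-x^t\|\le\epsilon\|p^t\|+\epsilon^2\|g^{t+1}\|$. So $\|g^{t+1}\|\le Y_t$, where
\begin{equation}\label{eq:Y}
Y_0=(1+\epsilon L_2)D,\qquad Y_{t+1}=(1+\epsilon^2L_2)Y_t+\epsilon L_2\|p^t\| .
\end{equation}
By induction $\|Y_t\|_q\le\rho^t\max\{Y_0,\,L_2\sup_s\|p^s\|_q\}\le C\mu\rho^t$.

\emph{The remainder.} The surrogate \eqref{eq:surrogate} involves $\aleph^{t+1}$ or $\tilde\aleph^{t+1}$, and both have $\|\cdot\|_2$-norm at most $C\mu$. The exact difference \eqref{eq:exact} is at most $\frac12\epsilon^2L_2|v_i^t|^2$. By \eqref{eq:moments}, the positive part of $\Delta_i^t$ therefore satisfies
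\[
\|(\Delta_i^t)_+\|_2\le C(\epsilon\mu\rho^t)^2
\]
for all three chains. Given the past and $p^t$, agent $i$ rejects with probability at most $(\Delta_i^t)_+$, because $e_i^t$ is standard exponential. By Cauchy--Schwarz,
\[
\E|v_i^t-\xi_i^t|^q\le\E\bigl[(\Delta_i^t)_+|v_i^t|^q\bigr]\le C\epsilon^2(\mu\rho^t)^{q+2}.
\]
The second term of $r^t$ thus has $\|\cdot\|_q$-norm at most $C(\epsilon\mu\rho^t)^{1+2/q}$.

The first term of $r^t$ vanishes for $\tilde\omega$ and $\hat\omega$. For $\bar\omega$ it equals $\epsilon^2J(G(\omega^t)-G(\bar\omega^t))$ by \eqref{eq:mean}, so its norm is at most $C\epsilon^3\mu/\sqrt{1-\beta}$ by Theorem~\ref{th:consensus}. Since $1+2/q\le3$ and $\epsilon\le\epsilon_0$, we obtain
\[
\|r^t\|_q\le R_t:=\frac{C(\epsilon\mu\rho^t)^{1+2/q}}{\sqrt{1-\beta}} .
\]

\emph{Comparison.} Subtract the recursions \eqref{eq:ula} for $x$ and $y$. The momentum terms cancel, leaving
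\[
\|x^{t+1}-y^{t+1}\|_q\le\rho\,\|x^t-y^t\|_q+2R_t .
\]
Since $x^0=y^0$, we conclude that $\|x^t-y^t\|_q\le2\sum_{s<t}\rho^{t-1-s}R_s\le2tR_t$.
\end{proof}

\subsection{Coupling Decentralized to Centralized HMC}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $q=1,2$ we have $t\rho^{(1+2/q)t}\le2^t\rho^{3t}=\tilde C^{2t}$, and $1-\beta^2\le2(1-\beta)$. Write $\omega^t-\hat\omega^t=(\omega^t-\bar\omega^t)+(\bar\omega^t-\hat\omega^t)$. Theorems~\ref{th:consensus} and~\ref{th:couple} then give \eqref{eq:main1} and \eqref{eq:main2}, and they give the same bounds with $\tilde\omega$ in place of $\hat\omega$.

By Theorem~\ref{th:consensus}, the left side of (K2) is at most $C\mu^q(1-\beta)^{-q/2}\le C\mu^q/(1-\beta^q)$. This proves (K2) with the stated $\hat C$.

The left side of (K3) vanishes at $t=0$. Its first term is always at most $C\epsilon^3\mu^3\tilde C^{2t}/\sqrt{1-\beta}$, by Theorem~\ref{th:couple}. For $t\ge1$ put $\delta=\|\tilde\omega^{t-1}-\omega^{t-1}\|$. We have just seen that $\E\delta\le C\epsilon\mu^3\tilde C^{2t}/\sqrt{1-\beta}$. By \eqref{eq:mean} and Assumption~\ref{as:U},
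\[
\|\tilde g^t-\bar g^t\|\le L_2\delta,\qquad
\|\tilde\aleph^t-\bar\aleph^t\|\le\|p^{t-1}\|^2\min\{2L_2,\,L_3\delta\}.
\]
Since $p^{t-1}$ is independent of $\delta$, the left side of (K3) is at most
\[
\frac{C\mu^4\bigl(\epsilon+\min\{1,\epsilon L_3\}\bigr)\tilde C^{2t}}{\sqrt{1-\beta}} .
\]
This gives both values of $B$.
\end{proof}

\section{The Corrected Taylor Test}

The following proof uses the idea of \cite[Appendix A.1]{KCJJ}: the Taylor remainder bounds the probability that two tests disagree.

\begin{proof}[Proof of Proposition~\ref{pr:taylor}]
Condition on all the momenta. This fixes
\[
V=\sum_{s<t}\bigl(\|p^s\|+\epsilon Y_s\bigr),
\]
with $Y_s$ as in \eqref{eq:Y}. Both chains satisfy $\|v^s\|\le\|p^s\|+\epsilon Y_s$, so $\|\check\omega^t-\hat\omega^t\|\le2\epsilon V$.

As long as the chains coincide, their proposals agree, and \eqref{eq:exact} and \eqref{eq:taylor} differ by at most $L_3\epsilon^3|v_i^s|^3/6$. The density of $e_i^s$ is at most $1$, so this also bounds the conditional probability that agent $i$ decides differently in the two chains. Summing over $i$ and over $s<t$, the chains separate by time $t$ with probability at most $L_3\epsilon^3V^3/6$. Hence
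\[
\E\|\check\omega^t-\hat\omega^t\|^2\le\tfrac23L_3\epsilon^5\,\E V^5 ,
\]
and $\|V\|_5\le C\mu t\rho^t$ by the bound on $Y_s$.
\end{proof}

\end{document}
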